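\documentclass[10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Universal local statistics of Lyapunov vectors and finite-time
exponents for large systems with isotropic white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous product of real $N\times N$ matrices is considered whose
generator is an arbitrary continuous process plus an independent, isotropic,
Gaussian white noise. Suppose that the process is stationary, ergodic and
integrable, and take a range of $M\to\infty$ Lyapunov exponents whose mean
spacing, in units of the noise intensity, is $o(\sqrt{\log M})$. It is shown
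that most groups of a fixed number of consecutive Lyapunov vectors in this
range are asymptotically Haar distributed within their span. This gives
Gaussian components, vanishing inverse participation ratios, and a universal
law for the diagonal blocks of the frozen Iwasawa shear. The conclusion can
fail for a spacing of order $\log M$. Without stationarity, it is shown that
the spacing ratios of the exponents at time $t$, averaged over the index,
follow the Gaussian orthogonal ensemble as $N\to\infty$ whenever the mean
spacing is $o(\sigma/\sqrt t)$, where $\sigma$ is the amplitude of the
symmetric part of the noise. Here $o$ cannot be replaced by $O$.
\end{abstract}

\section{Introduction}

The separation of nearby orbits of a system with $N$ degrees of freedom obeys
a linear equation $\dot{\mathbf y}=X(t)\mathbf y$, whose propagator $g(t)$ is
a continuous product of matrices. The logarithms of its singular values,
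divided by $t$, are the finite-time Lyapunov exponents
$\lambda_1(t)\ge\dots\ge\lambda_N(t)$. Under the hypotheses of Oseledec's
theorem \cite{oseledec,arnold} they have limits $\lambda_i$. If these are
distinct the singular vectors converge too, and their limits are the Lyapunov
vectors.

The statistics of these objects can be computed when $X$ is an isotropic
Gaussian white noise \cite{newman,nrw}. Gamba \cite{gamba} did so on a general
real semisimple group, using the Iwasawa decomposition $g=kan$ into angular,
diagonal and shear factors. The diagonal factor carries the exponents, while
the shear freezes and records the Lyapunov vectors. He traced the solvability
of the model to three properties of the statistics: it is Markovian, Gaussian,
and compatible with the geometry of the group. The stability matrix of an
actual dynamical system need have none of them. One would therefore like to
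know which features of the solvable model are shared by other large systems.
The global shape of the spectrum is certainly not, so the question concerns
the relations between \emph{neighbouring} exponents and vectors.

For the exponents, Hanada, Shimada and Tezuka \cite{hst} conjectured on
numerical grounds that the finite-time spectra of a large class of many-body
systems, deterministic or not, have the spacing statistics of random matrix
theory. The analytic results known to me concern invariant ensembles, such as
products of complex Ginibre matrices \cite{abk,lww} and, at the edge of the
spectrum, of real ones \cite{liuzou}. For arbitrary matrices perturbed by
noise there are lower bounds on the spacings \cite{afgq,bdq,drogin}. For the
vectors, numerical work shows strong mixing between neighbours
\cite{ginelli,yang}, but I know of no theorem giving their local law in a
large non-invariant system. The corresponding theorems for one symmetric
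random matrix \cite{by,my} rest on resolvent estimates, which have no evident
counterpart for an infinite product.

In this work both questions are answered for
\[
X(t)=B(t)+\text{isotropic white noise},
\]
where $B$ is continuous in time and independent of the noise. It may be
deterministic, correlated over long times, non-Gaussian, sparse or non-normal.
The noise has a symmetric part of intensity $\sigma^2$ and total intensity
$\kappa^2$.

The first result (Theorem \ref{thvec}) assumes that $B$ is stationary, ergodic
and integrable. Take $M$ consecutive exponents with mean spacing
$\Gamma\kappa^2$, and rotate $m$ consecutive Lyapunov vectors of this range
among themselves by an independent Haar matrix. On average over the position
of the group, the law of the \emph{whole} Lyapunov frame changes in total
variation by at most
\[
C\,m^2\left(\Gamma^2/\log M\right)^{1/4},
\]
with an absolute constant $C$. Thus isotropy, which $B$ breaks globally, is
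restored locally in the spectrum. In particular the $m\times m$ diagonal
blocks of the frozen shear have, up to this error, the law which they have in
the solvable model of dimension $m$.

The second result (Theorem \ref{thexp}) needs no stationarity. If
$N\to\infty$ and the mean spacing of the $\lambda_i(t)$ is
$o(\sigma/\sqrt t)$, their spacing ratios, averaged over the index, are those
of the Gaussian orthogonal ensemble (GOE).

For instance, let $\|B\|\le1$ and let the noise have independent entries of
intensity $\alpha^2/N$, with $\alpha\le1$. The first result applies when
$\alpha\gg(\log N)^{-1/4}$, and the second when $t\ll N\alpha^2$. The noise
may thus vanish in the limit. Nonlinear flows with a suitable weak random
coupling are included, so the conjecture of Ref.~\cite{hst} holds for their
spacing ratios. The condition on the exponents is of optimal order. For the
vectors I locate the threshold only between $\Gamma\sim\sqrt{\log M}$ and
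$\Gamma\sim\log M$. Nothing is claimed about a prescribed single index, or
about systems without noise.

The proof for the vectors starts from a known principle: spacings of exponents
control entropies of conditional measures on flags \cite{lessa,bdq,drogin},
which for diffusions become Fisher informations \cite{bbps}. By itself this
only bounds the anisotropy by a quantity of order $\Gamma$. The new step is to
write the rotation of the vectors $i,i+1$ as a commutator of rotations
involving a third vector $j$, as in the standard lower bound for a magnetic
Laplacian \cite{ahs}. An anisotropy then costs about $1/(\Gamma|i-j|)$ for
each $j$, and the sum diverges, much as in the Mermin--Wagner argument
\cite{mw}.

For the exponents, the problem is reduced exactly to a hyperbolic Dyson
Brownian motion with unknown initial data. The relaxation theorems of
Refs.~\cite{ly,lsy} concern the ordinary Dyson motion, and require regular
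initial data and a margin $N^{\delta}$ in time. I use instead the coupling by
a common noise \cite{beyy}, the monotonicity of the spacings
\cite[Sec.~4.3]{agz}, the ordering argument for attractive particle systems
\cite{liggett,reza}, and a scaling device from nonlinear semigroup theory
\cite{bc}.

Sec.~\ref{due} defines the process. Secs.~\ref{tre} and \ref{quattro} analyze
its angular factor, and Sec.~\ref{cinque} derives the statistics of the
vectors and of the shear. Secs.~\ref{sei} and \ref{sette} prepare the result
on the exponents, which is proved in Sec.~\ref{otto}. Sec.~\ref{nove} contains
applications and counterexamples. The facts used about the GOE are collected
in the Appendix.

\section{Random walks with an arbitrary drift\label{due}}

Let $S(t)$ and $R(t)$, $t\in\mathbf R$, be independent standard Brownian
motions in the spaces of symmetric and antisymmetric real $N\times N$
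matrices, for the norm $(\mathrm{Tr}\,XX^{\tr})^{1/2}$. Put
\[
W=\sigma S+\omega R,\qquad \kappa^2=\sigma^2+\omega^2,\qquad
\sigma>0,\quad\omega\ge0 .
\]
Apart from the trace, which shifts all exponents equally, this is the
two-parameter noise of Ref.~\cite{gamba} on $\mathsf{sl}(N,\mathbf R)$. For
$\sigma=\omega$ the entries of $W$ are independent, with intensity $\sigma^2$.

Let $B(t)$ be a real matrix process with continuous paths, independent of
$(S,R)$. The propagator $g(t,s)$ solves the Stratonovich equation
\begin{equation}\label{sde}
\dd g=\left(B(t)\,\dd t+\circ\,\dd W\right)g,\qquad g(s,s)=1,
\end{equation}
and $g(t)=g(t,0)$. By the \emph{stationary case} I mean that $B$ is moreover
stationary and ergodic, with $\E\|B(0)\|<\infty$. Oseledec's theorem then
applies and the $\lambda_i$ are not random. Secs.~\ref{tre}--\ref{cinque}
concern this case.

An interval is a set $I$ of consecutive indices, and $\OO(I)\subset\OO(N)$ is
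the orthogonal group of the corresponding coordinates. Integrals over $\OO(N)$
refer to the normalized Haar measure. A sign matrix is a diagonal matrix with
entries $\pm1$. I write $\tv(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. Constants $C$
are absolute unless stated otherwise.

\section{Decomposition of the trajectories\label{tre}}

Let $k(0)$ be Haar distributed in $\OO(N)$ and independent of $(B,W)$. Write
\[
g(t)\,k(0)=k(t)\,a(t)\,n(t),
\]
with $k$ orthogonal, $a$ positive diagonal and $n$ unit upper triangular. Let
$\tilde B=k^{\tr}Bk$. By (\ref{sde}), the matrix
$\tilde B\,\dd t+k^{\tr}(\circ\,\dd W)k$ is the sum of the antisymmetric
matrix $k^{\tr}\circ\dd k$ and of an upper triangular matrix with diagonal
$\dd\log a$. Given $B$, the It\^o integral $\tilde W=\int k^{\tr}\dd W\,k$ has
the law of $W$. Its entries below the diagonal are independent, with intensity
$\kappa^2/2$.

For $i\ne j$ let $L_{ij}$ be the vector field which turns column $i$ of $k$
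towards column $j$,
\[
L_{ij}\varphi(k)=\frac{\dd}{\dd\theta}\,
\varphi\big(k\,e^{\theta(E_{ji}-E_{ij})}\big)\Big|_{\theta=0},
\]
where the $E_{ij}$ are the matrix units. Let $\nabla=(L_{ij})_{i<j}$ and
$\Delta=\sum_{i<j}L_{ij}^2$. Given $B$, the process $k$ has generator
\begin{equation}\label{gen}
\frac{\kappa^2}{4}\Delta+V,\qquad V=\sum_{i<j}\tilde B_{ji}L_{ij}.
\end{equation}
The noise contributes no first order term, because such a term would be left
invariant and also invariant under right multiplication by sign matrices.

The conditional density $f=f_t$ of $k(t)$ given $B$ therefore solves
\begin{equation}\label{fp}
\partial_tf=\frac{\kappa^2}{4}\Delta f-\dv(fV),\qquad f_0=1 .
\end{equation}
It is smooth on $\OO(N)$, positive, and invariant under right multiplication
by sign matrices. Note that
\begin{equation}\label{divv}
\dv\big(\tilde B_{ji}L_{ij}\big)=L_{ij}\tilde B_{ji}
=\tilde B_{jj}-\tilde B_{ii}.
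\end{equation}

In the It\^o equation for $\log a_i$, each $j>i$ contributes a correction
$\sigma^2/2$ and each $j<i$ a correction $-\sigma^2/2$. Hence
\[
\dd\log a_i=\Big(\tilde B_{ii}+\frac{\sigma^2}{2}(N+1-2i)\Big)\dd t
+\dd\tilde W_{ii},
\]
which for $B=0$ is the Gaussian process of Ref.~\cite{gamba}. Since $k(0)$ is
Haar distributed, $\E\log(a_1\cdots a_i)$ differs from
$\E\log\|\wedge^ig(t)\|$ by a quantity bounded in $t$. Thus
\begin{equation}\label{media}
\lim_{T\to\infty}\frac1T\int_0^T\E\tilde B_{ii}\,\dd t
=\lambda_i-\frac{\sigma^2}{2}(N+1-2i).
\end{equation}

\section{Decomposition of the Fisher information\label{quattro}}

For an interval $I$ let $f_I(k)$ be the average of $f(ko)$ over $o\in\OO(I)$.
Define
\[
F_{ij}=\int(L_{ij}\log f)^2f,\qquad J_I=\int|\nabla\log(f/f_I)|^2f .
\]
Since $L_{ij}f_I=0$ for $i,j\in I$,
\begin{equation}\label{vert}
\sum_{i<j,\ i,j\in I}F_{ij}\le J_I .
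\end{equation}
For a time dependent random quantity $Z\ge0$ write
$\langle Z\rangle=\limsup_{T\to\infty}T^{-1}\int_0^T\E Z\,\dd t$.

\begin{lemma}\label{lent}
For every interval $I$,
\[
\langle J_I\rangle\le\frac4{\kappa^2}\sum_{i<j,\ i,j\in I}
\left(\lambda_i-\lambda_j-\sigma^2(j-i)\right).
\]
In particular the exponents $\lambda_i$ are distinct.
\end{lemma}

\begin{proof}
Split $V=V'+V''$, where $V'$ contains the terms with $i,j\in I$. The field
$V'$ is tangent to the orbits of $\OO(I)$, so $\dv(fV')$ has zero average on
each orbit. The field $V''$ is built from the part of $\tilde B$ below the
block diagonal, the blocks being $I$ and the remaining singletons. It is
therefore invariant under $\OO(I)$, and so is its divergence. Averaging
(\ref{fp}) gives
\[
\partial_tf_I=\frac{\kappa^2}{4}\Delta f_I-\dv(f_IV'').
\]
Integration by parts yields
\begin{align*}
\frac{\dd}{\dd t}\int f\log f
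 &=-\frac{\kappa^2}4\int|\nabla\log f|^2f-\int f\dv V,\\
\frac{\dd}{\dd t}\int f_I\log f_I
 &=-\frac{\kappa^2}4\int|\nabla\log f_I|^2f_I-\int f\dv V''.
\end{align*}
The functions $\Delta\log f_I$ and $|\nabla\log f_I|^2$ are invariant under
$\OO(I)$. Hence $\int\nabla f\cdot\nabla\log f_I=\int|\nabla\log f_I|^2f_I$,
and the difference of the two Fisher informations above equals $J_I$. By
(\ref{divv}), the relative entropy $H_I=\int f\log(f/f_I)$ satisfies
\[
\frac{\dd H_I}{\dd t}=-\frac{\kappa^2}4J_I
+\sum_{i<j,\ i,j\in I}\int(\tilde B_{ii}-\tilde B_{jj})f .
\]
Integrate in time, use $H_I(0)=0\le H_I(T)$, average over $B$ and apply
(\ref{media}). The last assertion is the case $I=\{i,i+1\}$.
\end{proof}

For a probability measure $\nu$ on $\OO(N)$ let $\nu o$ be its image under
right multiplication by $o$, and put
\[
v_i(\nu)=\sup_o\,\tv(\nu,\nu o)^2,
\]
the supremum being over the rotations of the plane $(i,i+1)$. For
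$I=\{i,i+1\}$ and $j\notin I$ let $D=(L_{ij},L_{i+1,j})$ and
\[
J_i^{\,j}=\int|D\log(f/f_I)|^2f .
\]
Different values of $j$ involve different components of $\nabla$, so
\begin{equation}\label{horiz}
\sum_{j\notin\{i,i+1\}}J_i^{\,j}\le J_{\{i,i+1\}} .
\end{equation}
The next lemma shows that each single term of this sum controls $v_i$.

\begin{lemma}\label{lbra}
For every $j\notin\{i,i+1\}$,
\[
v_i(f)\le4\left(J_i^{\,j}\right)^{1/2}\left(F_{ij}+F_{i+1,j}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Abbreviate $J=J_i^{\,j}$, $F=F_{ij}+F_{i+1,j}$ and $D=(D_1,D_2)$. Write
$\sqrt f=\chi\varphi$ with $\chi=\sqrt{f_I}$. By sign invariance $f_I$ is also
the average of $f$ over the circle group generated by $L_{i,i+1}$. Thus
$\varphi^2$ has mean $1$ on each of its orbits.

The circle group rotates the pair $(D_1,D_2)$, so $(D_1^2+D_2^2)\chi^2$ is
constant on the orbits. It follows that $\int D(\chi^2)\cdot D(\varphi^2)=0$,
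whence
\begin{equation}\label{pyth}
J=4\int\chi^2|D\varphi|^2,\qquad F=J+4\int|D\chi|^2 .
\end{equation}

Expand $\varphi=\sum_{p\in\mathbf Z}\varphi_p$ in a Fourier series along the
orbits, with $L_{i,i+1}\varphi_p=\sqrt{-1}\,p\,\varphi_p$. Then
$\sum_p|\varphi_p|^2=1$ at every point. The quadratic form
$\int\chi^2|D\,\cdot\,|^2$ is invariant under the circle group, so
$\sum_p\int\chi^2|D\varphi_p|^2=J/4$. Since $[D_1,D_2]=\pm L_{i,i+1}$,
integration by parts gives
\begin{align*}
|p|\int\chi^2|\varphi_p|^2
&=\left|\int D_1(\chi^2\bar\varphi_p)\,D_2\varphi_p
 -D_2(\chi^2\bar\varphi_p)\,D_1\varphi_p\right|\\
&\le\int\chi^2|D\varphi_p|^2+2\int|D\chi|\,|\varphi_p|\;\chi|D\varphi_p| .
\end{align*}
Summing over $p$, the Schwarz inequality and (\ref{pyth}) give
\[
\sum_{p\ne0}\int\chi^2|\varphi_p|^2\le\frac J4+\frac12\sqrt{J(F-J)}
\le\sqrt{JF}.
\]
Finally $\tv(f,f')\le\|\sqrt f-\sqrt{f'}\|_2$ for any two densities. If $f'$
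is a translate of $f$ along the circle, the square of this norm is at most
$4\sum_{p\ne0}\int\chi^2|\varphi_p|^2$.
\end{proof}

\section{Statistics of Lyapunov vectors\label{cinque}}

Since the exponents are distinct, the ordered eigenvectors of
$g(0,-t)g(0,-t)^{\tr}$ and of $g(t)^{\tr}g(t)$ converge almost surely, up to
signs. Give the limits independent random signs, and arrange them as the
columns of orthogonal matrices $u$ and $u^+$. The columns $u_i$ are the
backward Lyapunov vectors, produced by repeated Gram--Schmidt
orthogonalization \cite{bggs}. The $u_i^+$ are the forward ones. Given $B$,
the frames $u$ and $u^+$ are independent, since they depend on the past and on
the future of the noise.

Let $\nu$ be the conditional law of $u$ given $B$. It is absolutely
continuous, being obtained from the corresponding law at time $-1$ by the
elliptic diffusion (\ref{gen}). Let $\nu_I$ be the conditional law of $uo$,
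where $o$ is an independent Haar element of $\OO(I)$, and put
\[
\delta_I=\E\,\tv(\nu,\nu_I).
\]

\begin{theorem}\label{thvec}
Consider (\ref{sde}) in the stationary case. Let
$\Lambda=\{i_0+1,\dots,i_0+M\}$ be an interval of $M\ge3$ indices, and let
\[
\Gamma=\frac{\lambda_{i_0+1}-\lambda_{i_0+M}}{M\kappa^2}.
\]
Then for $2\le m\le M$, summing over intervals $I$,
\begin{equation}\label{main}
\frac1M\sum_{I\subset\Lambda,\ |I|=m}\delta_I
\le C\,m^2\left(\frac{\Gamma^2}{\log M}\right)^{1/4}.
\end{equation}
The same bound holds for the forward frame $u^+$.
\end{theorem}

\begin{proof}
All indices in this proof belong to $\Lambda$. Fix an integer $r\ge1$ and
consider the intervals $\Lambda\cap\{q+1,\dots,q+2r\}$, $q\in\mathbf Z$. A
pair $i<j$ with $j-i\le r$ lies in at least $r$ of them. In the sum
$\sum(\lambda_i-\lambda_j)$ over one such interval, each spacing
$\lambda_l-\lambda_{l+1}$ is counted at most $r^2$ times, and each spacing
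occurs in at most $2r$ intervals. By (\ref{vert}) and Lemma \ref{lent},
\[
\Big\langle\sum_{0<j-i\le r}F_{ij}\Big\rangle\le8r^2M\Gamma .
\]
Summing over dyadic $r$ gives the first of the bounds
\begin{equation}\label{budget}
\Big\langle\sum_{i<j}\frac{F_{ij}}{(j-i)^2}\Big\rangle\le CM\Gamma\log M,
\qquad
\Big\langle\sum_iJ_{\{i,i+1\}}\Big\rangle\le4M\Gamma ,
\end{equation}
and the second is immediate from Lemma \ref{lent}.

Multiply the inequality of Lemma \ref{lbra} by $|j-i-\frac12|^{-1}$ and sum
over $j\notin\{i,i+1\}$ and over $i$. For each $i$ these weights add up to at
least $C^{-1}\log M$. The Schwarz inequality and (\ref{horiz}) give
\[
\log M\sum_iv_i(f)\le C\Big(\sum_iJ_{\{i,i+1\}}\Big)^{1/2}
\Big(\sum_{i<j}\frac{F_{ij}}{(j-i)^2}\Big)^{1/2}.
\]
By (\ref{budget}), $\langle\sum_iv_i(f)\rangle\le CM\Gamma/\sqrt{\log M}$.

Let $\nu_t$ be the conditional law, given $B$, of the orthogonal factor of
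$g(0,-t)k(0)$. By stationarity $\E v_i(\nu_t)=\E v_i(f_t)$. The ratios of
consecutive singular values of $g(0,-t)$ diverge, and $k(0)$ is an independent
Haar matrix. So, up to signs, this orthogonal factor converges to $u$ in
conditional probability. Since $\nu_t$ is sign invariant, $\nu_t\to\nu$ weakly
for almost every $B$. The functional $v_i$ is weakly lower semicontinuous, and
Fatou's lemma gives
\begin{equation}\label{vsum}
\sum_i\E v_i(\nu)\le\frac{CM\Gamma}{\sqrt{\log M}} .
\end{equation}

By Givens elimination, every $o\in\OO(I)$ is a product of a sign matrix and of
rotations in the planes $(i,i+1)$, each plane being used at most $m$ times.
Hence
\[
\tv(\nu,\nu_I)\le m\sum_{\{i,i+1\}\subset I}v_i(\nu)^{1/2}.
\]
Each $i$ occurs in at most $m$ intervals, so (\ref{vsum}) and the Schwarz
inequality prove (\ref{main}).

Finally, $g(-s,-t)^{\tr}$ is a propagator of the form (\ref{sde}), with drift
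$B(-t)^{\tr}$ and the same exponents. Its backward frame is $u^+$.
\end{proof}

Now start the Iwasawa decomposition in the stationary frame, writing
$g(t)u=k(t)a(t)n(t)$. For an invertible matrix $A$ with nonzero leading
principal minors, let $\mathcal N(A)$ be the unit upper triangular matrix for
which $A\,\mathcal N(A)^{-1}$ is lower triangular. Its entry $(i,j)$ is the
minor of $A$ with rows $1,\dots,i$ and columns $1,\dots,i-1,j$, divided by the
leading minor of order $i$.

One has $n(t)=\mathcal N(u^{\tr}g(t)^{\tr}g(t)u)$. Diagonalize $g(t)^{\tr}g(t)$
and expand the two minors by the Cauchy--Binet formula. The terms containing
the $i$ largest eigenvalues dominate, because the leading minors of
$(u^+)^{\tr}u$ are almost surely nonzero. Thus the shear freezes at
\begin{equation}\label{frozen}
n(\infty)=\mathcal N\big((u^+)^{\tr}u\big).
\end{equation}
The columns of $u\,n(\infty)^{-1}$ span the lines of the Oseledec splitting.
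They are the covariant Lyapunov vectors of Ref.~\cite{ginelli}.

\begin{corollary}
In the stationary case let $I$ be an interval of $m$ indices, and let
$e_1,\dots,e_N$ be any fixed orthonormal basis.
\begin{enumerate}
\item The law of the direction of $(e_1\cdot u_i)_{i\in I}$ is within
$\delta_I$, in total variation, of the uniform law on the sphere $S^{m-1}$.
\item For $i\in I$, the inverse participation ratio satisfies
$\E\sum_x(e_x\cdot u_i)^4\le3/(m+2)+\delta_I$.
\item The law of the $I\times I$ block of $n(\infty)$ is within $\delta_I$ of
the law of $\mathcal N(o)$, with $o$ Haar distributed in $\OO(m)$. In
particular $n(\infty)_{i,i+1}$ is within $\delta_{\{i,i+1\}}$ of a standard
Cauchy variable.
\end{enumerate}
\end{corollary}

\begin{proof}
The laws of $(u,u^+)$ and $(uo,u^+)$ are within $\delta_I$ of each other, so
it suffices to compute with $uo$. The first claim is then clear. For the
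second, let $P$ be the projection on the span of the $u_i$, $i\in I$. A
uniform unit vector in this span has mean inverse participation ratio
$3\sum_xP_{xx}^2/(m(m+2))\le3/(m+2)$.

By (\ref{frozen}), the $I\times I$ block of $n(\infty)$ is $\mathcal N(A)$,
where $A$ is the $I\times I$ block of the Schur complement of $(u^+)^{\tr}u$
with respect to the indices preceding $I$. Replacing $u$ by $uo$ replaces $A$
by $Ao$. Write $A=lo'$, with $l$ lower triangular and $o'$ orthogonal. Then
$\mathcal N(Ao)=\mathcal N(o'o)$, and $o'o$ is Haar distributed. For $m=2$ the
nontrivial entry is the tangent of a uniform angle.
\end{proof}

If $M\to\infty$ and $\Gamma^2/\log M\to0$, one can let $m$ grow slowly in
(\ref{main}). For all but $o(M)$ indices the mean inverse participation ratio
then tends to zero. For all but $o(M)$ intervals $I$, any fixed number of the
components $e_1\cdot u_i$, $i\in I$, divided by their root mean square over
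$I$, become independent standard Gaussian variables. This is the
Porter--Thomas law for Lyapunov vectors.

\section{Decomposition of the generator\label{sei}}

From now on $B$ need not be stationary. Let $h$ and $g'$ start from the
identity and solve
\[
\dd h=\sigma(\circ\,\dd S)\,h,\qquad
\dd g'=\left(B\,\dd t+\kappa\circ\dd R\right)g' .
\]
These two processes are independent.

\begin{lemma}\label{lcas}
For each fixed $t$, the singular values of $g(t)$ and of $h(t)g'(t)$ have the
same joint law.
\end{lemma}

\begin{proof}
Condition on $B$. Identify a matrix $Y$ with the vector field
$\varphi\mapsto\frac{\dd}{\dd\theta}\varphi(e^{\theta Y}g)|_{\theta=0}$. Let
$\Delta_S$ and $\Delta_R$ be the sums of squares over orthonormal bases of the
symmetric and of the antisymmetric matrices. Then $\Omega=\Delta_S-\Delta_R$
is the Casimir operator of the form $\mathrm{Tr}\,XY$, and it commutes with
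left and right translations. The generators of $g$ and $g'$ are related by
\[
\mathcal L_s=B(s)+\frac{\sigma^2}2\Delta_S+\frac{\omega^2}2\Delta_R
=\mathcal L'_s+\frac{\sigma^2}2\Omega .
\]

Let $\varphi$ be smooth, compactly supported in $\mathrm{GL}(N,\mathbf R)$ and
left $\OO(N)$-invariant. Then $\varphi_r(g)=\E\varphi(h(r)g)$ is left
invariant too, because the law of $h(r)$ is invariant under orthogonal
conjugation. So $\Delta_R\varphi_r=0$ and
$\partial_r\varphi_r=\frac12\sigma^2\Omega\varphi_r$.

Put $\Phi(s,g)=\E\varphi_{t-s}(g'(t,s)g)$. Differentiation under the
expectation is allowed, since $h$, $g'$ and their inverses have all moments.
As $\Omega$ commutes with left translations, the backward equation for $g'$
gives $\partial_s\Phi=-\mathcal L_s\Phi$. Hence $\Phi(s,g(s))$ is a bounded
martingale, and $\E\varphi(g(t))=\Phi(0,1)=\E\varphi(h(t)g'(t))$.
\end{proof}

For $0<c\le1$ let $K_c(r)=c\coth(cr)$, and let $K_0(r)=1/r$. Consider, on
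$x_1\ge\dots\ge x_N$, the system
\begin{equation}\label{dyson}
\dd x_i=\dd\beta_i+b_i^c(x)\,\dd\tau,\qquad
b_i^c(x)=\frac12\sum_{j\ne i}K_c(x_i-x_j),
\end{equation}
where the $\beta_i$ are independent standard Brownian motions. From any
initial point it has a unique strong solution, with no collisions at positive
times \cite{gm}. For $c=0$ it describes the eigenvalues of a fixed symmetric
matrix plus $S(\tau)$ \cite{agz}. For $c=1$ it is the radial part of Brownian
motion on $\OO(N)\backslash\mathrm{GL}(N,\mathbf R)$. It then describes the
logarithms of the singular values of $h(t)g_0$, for fixed $g_0$, at time
$\tau=\sigma^2t$ \cite{nrw}. By Lemma \ref{lcas},
\begin{equation}\label{red}
\big(t\lambda_i(t)\big)_{i\le N}\ \text{ has the law of }\ x(\sigma^2t)
\ \text{ with }c=1,
\end{equation}
where $x(0)$ consists of the logarithms of the singular values of $g'(t)$. The
drift $B$ enters only through this initial condition.

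\section{Ordering of the spacings\label{sette}}

The spacings of $x\in\mathbf R^N$ are $\gamma_i(x)=x_i-x_{i+1}$. Put
$\|x\|=\sum_i|\gamma_i(x)|$, which is $x_1-x_N$ for ordered $x$. For strictly
ordered $x,y$ let $\xi=x-y$. Then
\begin{equation}\label{lin}
b_i^c(x)-b_i^c(y)=-\frac12\sum_{j\ne i}w_{ij}(\xi_i-\xi_j),
\end{equation}
where $w_{ij}$ is the mean of $-K_c'$ between $|x_i-x_j|$ and $|y_i-y_j|$.
Since $-K_c'$ is positive and decreasing on $(0,\infty)$, the coefficient
$w_{ij}$ is positive, and it decreases when the interval between $i$ and $j$
is enlarged. For $c=0$ one has $w_{ij}=1/((x_i-x_j)(y_i-y_j))$.

In terms of $\zeta=\gamma(\xi)$, the spacings of (\ref{lin}) form a vector
$Q\zeta$, with
\begin{equation}\label{qq}
Q_{il}=\frac12\sum_{j>l}(w_{i+1,j}-w_{ij})\quad(i<l),\qquad
Q_{il}=\frac12\sum_{j\le l}(w_{ij}-w_{i+1,j})\quad(i>l).
\end{equation}
These entries are nonnegative. The column sums of $Q$ are negative, since
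\[
\sum_iQ_{il}=-\frac12\sum_{j>l}w_{1j}-\frac12\sum_{j\le l}w_{Nj}.
\]
Consequently
\begin{equation}\label{diss}
\sum_i\operatorname{sgn}(\zeta_i)\,(Q\zeta)_i
\le-2\sum_{i,l:\ \zeta_i\zeta_l<0}Q_{il}|\zeta_l| .
\end{equation}
For $c=0$ denote the right-hand side by $-\mathcal D(\gamma(x),\gamma(y))$.
The function $\mathcal D$ is nonnegative and lower semicontinuous. It
penalizes pairs of spacing sequences which are not ordered.

\begin{lemma}\label{lcon}
Let $x$ and $y$ solve (\ref{dyson}) with parameters $c\ge c'$ and the same
Brownian motions. For almost every $\tau$,
\begin{align}
\frac{\dd}{\dd\tau}\|x-y\|&\le(c-c')N,\label{con1}\\
\frac{\dd}{\dd\tau}\|x-y\|&\le cN-\mathcal D(\gamma(x),\gamma(y))
\qquad\text{if }c'=0.\label{con2}
\end{align}
If $y(0)=0$, then $\gamma_i(x)\ge\gamma_i(y)$ for all $i$ and all times.
\end{lemma}

\begin{proof}
The noise cancels, so $\zeta=\gamma(x-y)$ is absolutely continuous. With $Q$
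computed for $c'$,
\[
\dot\zeta=Q\zeta+\gamma\big(b^c(x)-b^{c'}(x)\big).
\]
The function $K_c-K_{c'}$ is odd, increasing and bounded by $c-c'$. So the
last term has nonnegative entries, whose sum is at most $(c-c')N$. Now
(\ref{diss}) gives (\ref{con1}) and (\ref{con2}). The signs of the entries and
of the column sums of $Q$ show likewise that $\sum_i\max(-\zeta_i,0)$ does not
increase, which is the last claim.
\end{proof}

Let $z$ be the vector of spacings of the eigenvalues of the GOE matrix
$\sqrt N\,S(1)$. The solution $y$ with $c=0$ and $y(0)=0$ has, at time $Ns^2$,
spacings distributed as $sz$.

Inequality (\ref{con2}) bounds $\mathcal D$ on average over time. A bound at a
prescribed time is obtained by scaling.

\begin{lemma}\label{lsta}
Let $x$ solve (\ref{dyson}) with $c=1$. Fix $\tau>0$, suppose that
$\bar\gamma=\E\|x(\tau)\|/N$ is finite, and put $\epsilon=\bar\gamma^2/\tau$.
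For every $s>0$ there is a coupling of $\gamma=\gamma(x(\tau))$ and $z$ such
that
\[
\E\,\mathcal D(\gamma,sz)\le\frac{4N}s
\left(\frac{\epsilon s}{\bar\gamma}+\frac1N\right).
\]
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the Wasserstein distance between laws of spacing vectors,
for the $\ell^1$ cost. Consider first a solution with any $c$, and let
$\mu_\tau$ be the law of its spacings. The drift of $x_1-x_N$ is at least
$c(N-1)$, so
\begin{equation}\label{spread}
\E\|x(0)\|+c(N-1)\tau\le\E\|x(\tau)\| .
\end{equation}
For $\theta>1$ let $\tilde x$ be the solution with parameter $c/\theta$,
initial value $\theta x(0)$, and the same noise as $x$. By Brownian scaling
$\tilde x(\theta^2\tau)$ has the law of $\theta x(\tau)$. Applying
(\ref{con1}) to $x$ and $\tilde x$ gives
\[
\mathcal W(\mu_{\theta^2\tau},\mu_\tau)\le(\theta-1)
\big(\E\|x(0)\|+\E\|x(\tau)\|\big)+c\,(1-\theta^{-1})N\theta^2\tau .
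\]
Therefore
\begin{equation}\label{speed}
\limsup_{r\downarrow0}\frac{\mathcal W(\mu_{\tau+r},\mu_\tau)}r
\le\frac{\E\|x(\tau)\|}\tau+\frac{cN}2 .
\end{equation}
For the solution $x$ of the lemma the right-hand side is
$N\bar\gamma/\tau+N/2$. For $y$ at time $Ns^2$ it is at most $3/s$, by
(\ref{g1}).

Take a $\mathcal W$-optimal coupling of $\gamma$ and $sz$. Evolve its two
components for a time $r$ with a common fresh noise, using $c=1$ and $c=0$
respectively. By (\ref{con2}), the distance between the two laws decreases by
at least $\E\int_0^r\mathcal D-Nr$. By (\ref{speed}) and the triangle
inequality, it decreases by at most $r(N\bar\gamma/\tau+N/2+3/s)+o(r)$. Divide
by $r$ and let $r\downarrow0$. Continuity of the paths, lower semicontinuity
of $\mathcal D$ and Fatou's lemma give
\[
\E\,\mathcal D(\gamma,sz)\le\frac{N\bar\gamma}\tau+\frac{3N}2+\frac3s .
\]
Since $\bar\gamma/\tau\ge1/2$ by (\ref{spread}), the claim follows.
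\end{proof}

\section{Statistics of Lyapunov exponents\label{otto}}

The local density of the exponents depends on $B$, but it cancels in ratios of
spacings. For a bounded Lipschitz function $\phi$ on $\mathbf R^m$ put
\[
\phi_i(\gamma)=\phi\Big(\log\frac{\gamma_{i+1}}{\gamma_i},\dots,
\log\frac{\gamma_{i+m}}{\gamma_i}\Big),\qquad1\le i\le N-1-m .
\]
The choice $m=1$, $\phi(r)=e^{-|r|}$ gives the ratio of the smaller to the
larger of two adjacent spacings, whose mean was measured in Ref.~\cite{hst}.

\begin{theorem}\label{thexp}
Consider a sequence of systems (\ref{sde}) with $N\to\infty$, in which $B$,
$\sigma$, $\omega$ and the time $t>0$ may depend on $N$. Suppose that
\begin{equation}\label{crit}
\epsilon=\frac t{\sigma^2}
\left(\frac{\E[\lambda_1(t)-\lambda_N(t)]}N\right)^2\longrightarrow0 .
\end{equation}
Let $\gamma_i=t(\lambda_i(t)-\lambda_{i+1}(t))$, and let $z$ be the GOE
spacings. For every fixed $m$ and every bounded Lipschitz $\phi$,
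\[
\E\left|\frac1N\sum_{i=1}^{N-1-m}\big(\phi_i(\gamma)-\E\phi_i(z)\big)\right|
\longrightarrow0 .
\]
The same holds if the sum is restricted to any deterministic interval.
\end{theorem}

\begin{proof}
By (\ref{red}), Lemma \ref{lsta} applies with $\tau=\sigma^2t$ and the same
$\epsilon$. The plan is to trap $\gamma$, on most blocks of indices, between
two GOE sequences of nearly equal scale. In this proof $C$ may depend on $m$
and $\phi$.

\emph{Scales and blocks.} Fix $\eta\in(0,1)$ and a power of two $\ell$. Let
\[
s_q=\ell^3\bar\gamma\,e^{-q\eta},\qquad
0\le q\le q_*=\lceil\eta^{-1}\log(\ell^3N)\rceil ,
\]
and let $\ell_q$ be the least power of two not smaller than $\ell(q+1)^2$.
Then $s_{q_*}\le\bar\gamma/N$ and $\ell_{q_*}=O(\log^2N)$. Discard the last
$O(\log^2N)$ indices, so that the number of those remaining is a multiple of
$\ell_{q_*}$. Divide them into consecutive intervals of length $\ell_q$,
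called $q$-blocks. Any two blocks, of any levels, are nested or disjoint.

Glue the couplings of Lemma \ref{lsta} for the scales $s_q$ along $\gamma$.
This produces copies $z^q$ of $z$ on one probability space. Call a $q$-block
\emph{low} if $\gamma_i\le s_qz_i^q$ throughout it, and \emph{high} if
$\gamma_i\ge e^{-\eta}s_qz_i^q$ throughout it. Call it \emph{good} if the
following three conditions hold.
\begin{itemize}
\item[(a)] On the block, $\min z_i^q\ge\ell_q^{-2}$ and
$\sum z_i^q\le\ell_q^2$.
\item[(b)] The block averages of $\phi_i(z^q)$, of $\log z_i^q$ and, if
$q<q_*$, of $\log z_i^{q+1}$ are within $\eta$ of their expectations.
\item[(c)] The block is low or high.
\end{itemize}

\emph{Most blocks are good.} By (\ref{g1}) and (\ref{g2}), the expected number
of indices in $q$-blocks violating (a) is at most $C(N/\ell_q+\ell_q)$. By
(\ref{g3}) each average in (b) has variance at most $C/\ell_q$. So the
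corresponding number for (b) is at most $CN/(\eta^2\ell_q)$.

Suppose that a block satisfies (a) but not (c), and put $\gamma'=s_qz^q$. The
block contains an index $l$ with $\gamma_l<e^{-\eta}\gamma'_l$, and an index
$i$ with $\gamma_i>\gamma'_i$. Choose $i$ as close to $l$ as possible. Let $p$
and $p'$ be the sums of $\gamma_j$ and of $\gamma'_j$ over the indices between
$l$ and $i$, with $l$ included and $i$ excluded. Then $p\le p'$. Keeping only
the term $j=l+1$ in (\ref{qq}) if $i<l$, or $j=l$ if $i>l$, one finds
\[
2Q_{il}\ge\frac1{pp'}-\frac1{(p+\gamma_i)(p'+\gamma_i')}
\ge\frac{\gamma_i'}{pp'(p'+\gamma_i')}\ge\frac1{s_q^2\ell_q^8}.
\]
Also $|\gamma_l-\gamma_l'|\ge\eta s_q/(2\ell_q^2)$. So the block contributes
at least $\eta/(2s_q\ell_q^{10})$ to $\mathcal D(\gamma,\gamma')$. By Lemma
\ref{lsta}, the expected number of indices in such blocks is at most
\[
8N\eta^{-1}\ell_q^{11}\left(\epsilon\ell^3e^{-q\eta}+N^{-1}\right).
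\]
For fixed $\eta$ and $\ell$ the sum of this bound over $q\le q_*$ is $o(N)$.
Altogether, the expected number of indices lying in some block which is not
good is at most $CN/(\eta^2\ell)+o(N)$.

\emph{The extreme scales.} On a good $0$-block which is not low one has
$\gamma_i\ge\ell\bar\gamma/e$. Since $\sum_i\E\gamma_i=N\bar\gamma$, the
expected number of such indices is at most $eN/\ell$. On a good and low
$q_*$-block one has $\gamma_i\le\ell_{q_*}^2\bar\gamma/N$. By Lemma
\ref{lcon}, $\gamma$ stochastically dominates $\sqrt{\tau/N}\,z$. So, by
(\ref{g2}), the expected number of these indices is at most
\[
\sum_i\mathbf P\big(z_i\le\ell_{q_*}^2\sqrt{\epsilon/N}\big)=o(N).
\]

\emph{Trapping.} Take an index not counted above, and let
$I_0\subset\dots\subset I_{q_*}$ be the blocks containing it. They are all
good, $I_0$ is low, and $I_{q_*}$ is not low. So for some $q$ the block $I_q$
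is low while $I_{q+1}$ is not low, and therefore high. For $j\in I_q$,
\[
0\le\log\frac{s_qz_j^q}{\gamma_j}\le2\eta+\log z_j^q-\log z_j^{q+1}.
\]
Since $z^q$ and $z^{q+1}$ have the same law, (b) shows that the average of the
middle term over $I_q$ is at most $4\eta$. Now use the Lipschitz property of
$\phi$, its boundedness for the last $m$ indices of the block, and (b) again.
This gives
\begin{equation}\label{match}
\Big|\frac1{\ell_q}\sum_{j\in I_q}\big(\phi_j(\gamma)-\E\phi_j(z)\big)\Big|
\le C\Big(\eta+\frac1\ell\Big).
\end{equation}

The maximal blocks satisfying (\ref{match}) are disjoint, and they cover every
index not counted above. Hence the upper limit of the expectation in the
theorem is at most $C(\eta+\eta^{-2}\ell^{-1})$. Let $\ell\to\infty$ and then
$\eta\to0$. Restricting the sum to an interval cuts at most two of the maximal
blocks, and these have length $o(N)$.
\end{proof}

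\section{Examples\label{nove}}

\paragraph*{The case of a bounded drift.}
Let $B(t)$ have operator norm at most $1$, and let
$\sigma=\omega=\alpha/\sqrt N$ with $0<\alpha\le1$. Rotations preserve
lengths, so $\|x(0)\|\le2t$ in (\ref{red}). Comparison with the GOE through
(\ref{con1}) and (\ref{g1}) gives
\[
\E[\lambda_1(t)-\lambda_N(t)]\le2+\alpha^2+\frac{3\alpha}{\sqrt t},\qquad
\epsilon\le\frac{18\,t}{N\alpha^2}+\frac{18}N .
\]
Theorem \ref{thexp} therefore applies whenever $t=o(N\alpha^2)$. At a fixed
time it suffices that $\alpha\gg N^{-1/2}$. For fixed $\alpha$ one obtains the
range $t=o(N)$, which is also the range of random matrix statistics for
complex Ginibre products \cite{abk,lww}.

In the stationary case, taking $M=N$ gives $\Gamma\le3/(2\alpha^2)$. The bound
(\ref{main}) becomes $Cm^2\alpha^{-1}(\log N)^{-1/4}$.

\paragraph*{The case of a nonlinear flow.}
Let $U$ be any smooth vector field on the $N$-torus. Perturb it by a random
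coupling, in the It\^o sense,
\[
\dd\vartheta_i=U_i(\vartheta)\,\dd t+\sigma\sum_j
\left(\cos\vartheta_j\,\dd\beta_{ij}+\sin\vartheta_j\,\dd\beta'_{ij}\right),
\]
with independent standard Brownian motions $\beta_{ij},\beta'_{ij}$. By
L\'evy's theorem
\[
\dd\xi_{ij}=\cos\vartheta_j\,\dd\beta_{ij}+\sin\vartheta_j\,\dd\beta'_{ij},
\qquad
\dd\xi'_{ij}=-\sin\vartheta_j\,\dd\beta_{ij}+\cos\vartheta_j\,\dd\beta'_{ij}
\]
again define independent standard Brownian motions. The trajectory is driven
by $\xi$ alone, while the derivative of the flow solves
$\dd g=(\partial U(\vartheta)\,\dd t+\sigma\,\dd\xi')g$.

Up to a scalar It\^o correction, this is (\ref{sde}) with $\omega=\sigma$ and
with $B=\partial U(\vartheta(t))$ independent of the noise. The trajectory is
an elliptic diffusion on the torus, so it has a stationary ergodic version. If
the Jacobian $\partial U$ has operator norm at most $1$ and
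$\sigma=\alpha/\sqrt N$, the conclusions of the previous example hold for the
Lyapunov exponents and vectors of this flow.

\paragraph*{The case of a constant diagonal drift.}
This example shows that $\Gamma$ cannot be allowed to reach the order $\log M$
in Theorem \ref{thvec}. Let $B$ be diagonal, with $B_{ii}=-i\Gamma_0\kappa^2$.
For $M=N$, (\ref{media}) gives $\Gamma\le\Gamma_0+1$.

Let $P^{(p)}$ be the projection on the span of $u_1,\dots,u_p$. On the
Grassmannian the drift in (\ref{gen}) is
$\frac12\nabla\mathrm{Tr}\,BP^{(p)}$. So $P^{(p)}$ has density proportional to
$\exp(2\kappa^{-2}\mathrm{Tr}\,BP^{(p)})$. Represent its range by the
orthonormal columns of the matrix with upper block $(1-Y^{\tr}Y)^{1/2}$ and
lower block $Y=(Y_{ji})_{i\le p<j}$. Under the uniform measure, $Y$ is
distributed as an $(N-p)\times p$ block of a Haar matrix. Its density is then
proportional to $\det(1-Y^{\tr}Y)^{-1/2}$ on $Y^{\tr}Y<1$
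\cite[Ch.~7]{eaton}. In the present case the density is thus proportional to
\[
\exp\Big(-2\Gamma_0\sum_{i\le p<j}(j-i)Y_{ji}^2\Big)\det(1-Y^{\tr}Y)^{-1/2}.
\]

Given the other rows, row $j$ has density proportional to
$e^{-y\cdot Ay}(1-y\cdot A'y)^{-1/2}$ on $y\cdot A'y<1$. Here $A'$ is positive
definite and $A$ is diagonal, with entries $2\Gamma_0(j-i)$. Choose linear
coordinates in which $A'=1$ and $A$ is diagonal, with entries $d_i$. These
coordinates are uncorrelated, by symmetry. Given the others, the $i$-th one
has density proportional to $e^{-d_iy^2}(r^2-y^2)^{-1/2}$ on some interval
$(-r,r)$. The substitution $y=r\sin\theta$ shows that its second moment is at
most $C/d_i$. In the original coordinates this says that
$\E\,yy^{\tr}\le CA^{-1}$. Hence
\[
\E Y_{ji}^2\le\frac C{\Gamma_0(j-i)} .
\]

Both $1-P^{(p)}_{pp}=\sum_jY_{jp}^2$ and
$P^{(p)}_{p+1,p+1}=\sum_iY_{p+1,i}^2$ therefore have mean at most
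$C\log N/\Gamma_0$. In the standard basis,
\[
\E(e_p\cdot u_p)^2=\E\big[P^{(p)}_{pp}-P^{(p-1)}_{pp}\big]
\ge1-\frac{C\log N}{\Gamma_0}.
\]
If $\Gamma_0$ is a large multiple of $\log N$, the event
$(e_p\cdot u_p)^2>1/2$ has probability at least $3/4$. Under $\nu_{\{p,p+1\}}$
its probability is at most $1/2$. Thus $\delta_{\{p,p+1\}}\ge1/4$ for every
$p$, and the Lyapunov vectors are localized.

\paragraph*{The case of a short pulse.}
This example shows that (\ref{crit}) cannot be replaced by $\epsilon=O(1)$.
Take $t=1$ and $\sigma^2=\tau=1/(AN^2)$, with a large constant $A$. Let
$x_i^0=-i/N$ and $B(s)=\theta(s)\operatorname{diag}(x^0)$, where $\theta$ is a
continuous probability density supported in $[0,s_0]$. For $s_0$ small enough,
depending on $N$, the initial condition in (\ref{red}) satisfies
$\E|x(0)-x^0|^2\le N\tau$ in the Euclidean norm.

By (\ref{lin}), $(x-x^0)\cdot(b^1(x)-b^1(x^0))\le0$, and a harmonic sum gives
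$|b^1(x^0)|\le CN^{3/2}$. It\^o's formula then yields
\[
\E|x(\tau)-x^0|^2\le C(N\tau+N^3\tau^2),\qquad
\frac1N\sum_i\E(N\gamma_i-1)^2\le\frac CA .
\]
So $\epsilon\le CA$, while the mean ratio of adjacent spacings is at least
$1-C/\sqrt A$. Its GOE limit is smaller than $1$, and is about $0.53$
\cite{atas}.

\appendix

\section{The Gaussian orthogonal ensemble}

Three properties of the spacings $z$ of $\sqrt N\,S(1)$ have been used.

The largest eigenvalue of $S(1)$ has mean at most $\sqrt{2N}$
\cite[Theorem II.11]{ds}. Hence
\begin{equation}\label{g1}
\sum_i\E z_i\le3N .
\end{equation}

The probability that $\sqrt{2/N}\,S(1)$ has at least two eigenvalues in a
given segment of length $r/N$ is at most $Cr^2$. More precisely, the mean
number of pairs of eigenvalues in the segment obeys this bound
\cite[Theorem 2]{apsss}. The spectrum lies in $[-3,3]$ except with probability
exponentially small in $N$ \cite{ds}. Covering $[-3,3]$ by $O(N/r)$
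overlapping segments gives, for $r\le1$, and trivially for $r>1$,
\begin{equation}\label{g2}
\sum_i\mathbf P(z_i\le r)\le C(Nr+1).
\end{equation}

The Brascamp--Lieb inequality \cite[Theorem 4.1]{bl} states that, for a
density $e^{-\Psi}$ with $\Psi''>0$, the variance of a function $\Phi$ is at
most $\E[\nabla\Phi\cdot(\Psi'')^{-1}\nabla\Phi]$. After the centre of mass is
integrated out, the density of $z$ on $(0,\infty)^{N-1}$ has
\[
\Psi=-\sum_{i\le j}\log(z_i+\dots+z_j)+\text{a convex quadratic polynomial}.
\]
Thus $\Psi''\ge\operatorname{diag}(z_i^{-2})$, and for Lipschitz $\Phi$
\begin{equation}\label{g3}
\operatorname{Var}\Phi(\log z_1,\dots,\log z_{N-1})\le\sup|\nabla\Phi|^2 .
\end{equation}

\end{document}
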